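\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\taskR}{\mathsf{R}_{\mathrm{task}}}
\newcommand{\assistR}{\mathsf{R}_{\mathrm{assist}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ct}{\mathrm{CT}}
\newcommand{\NP}{\textsf{NP}}

\begin{document}
\title{Task Assistance Planning on a Graph:\\
Short Proofs of Hardness and of Optimal Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Task Assistance Planning: Short Proofs}
\institute{}
\maketitle

\begin{abstract}
In task assistance planning, a robot moves on a graph and can assist a
second robot from each vertex during prescribed time intervals. The goal is
to assist for as long as possible. Bloch and Salzman proved that this
problem is \NP-hard. We give a shorter proof, by a reduction from subset sum
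that uses one triangle per number and needs no auxiliary lemma. It also
yields more: the problem is hard when no vertex is ever forbidden, all edge
lengths are positive, and the only intervals are the first and the second
half of the task. We also reprove their theorem that, on a fixed path with
no forbidden times, some optimal timing uses only a small set of critical
times. Here a single convexity argument replaces the original case analysis.

\keywords{Motion and Path Planning \and Computational Complexity.}
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns \emph{task assistance planning} (TAP), a problem for two
robots posed by Bloch and Salzman~\cite{BS24}. The \emph{task robot}
$\taskR$ follows a trajectory that is known in advance. The
\emph{assistance robot} $\assistR$ travels on a roadmap and supports it, for
instance by keeping it in view of a camera or by relaying its messages. Each
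roadmap vertex is a useful position only at certain times, and we seek a
motion of $\assistR$ that maximizes the total duration of assistance.

Such a motion consists of a path and a timing, and the two choices differ in
complexity. The main theorem of~\cite{BS24} says that choosing both is
\NP-hard. Its companion says that on a fixed path a small set of
\emph{critical times} suffices, so the best timing can be found in
polynomial time. The original proofs follow the reward from one interval to
the next. We shorten both by keeping track of a different quantity.

For a fixed path (Sec.~\ref{sec:otp}) this quantity is the time spent
\emph{waiting}. As in~\cite{BS24}, we assume here that no vertex is ever
forbidden. The critical times then cover all points at which the reward fails
to be convex, and the theorem follows from one perturbation. For hardness
(Sec.~\ref{sec:hardness}), our main contribution, it is the assistance that
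is \emph{lost}. The robot must cross a chain of triangles by half time, and
each triangle offers a shortcut that loses $x_i$ units of assistance and
saves $2x_i$ units of time. Too many shortcuts lose too much, and too few
make the robot late. The two sections are independent, and the only outside
result we use is the \NP-hardness of subset sum.

\section{Related Work}
\label{sec:related}

\paragraph{Task assistance planning.}
The closest work is that of Bloch and Salzman~\cite{BS24}, whose Theorems~1
and~2 we reprove under the same numbers. From their reduction we keep the use
of subset sum, a chain of binary choices, and a final vertex that is rewarded
late. Their chain has a hexagon for each number, with its own interval placed
by iterated prefix sums, and a deadline is imposed by forbidding a vertex
after a certain time. The analysis takes three observations and three lemmas,
including an induction on arrival times. In our chain all rewarded vertices
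share one interval, so there is nothing to synchronize, and lateness is
penalized by the objective itself. Daube and Salzman~\cite{DS26} later
studied planning for both robots. They rely on~\cite{BS24} for both theorems,
and we know of no other proof written for TAP.

\paragraph{Constrained \& time-dependent shortest paths.}
A chain with two routes per number, trading one additive cost against
another, is the classical way to show that constrained shortest paths are
hard (see~\cite[ND30]{GJ79} and~\cite{WC96}). Our reduction adapts this idea.
Kleff et al.~\cite{KSWZ20} use a similar chain for routing with road
closures, and Zeitz~\cite{Z23} gives a simple hardness proof for networks in
which leaving later can mean arriving earlier. These results depend on closed
edges or on varying travel times. Neither occurs in our instances, where the
robot may always move or wait and both costs must be expressed by one reward.

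\paragraph{Timing a fixed sequence.}
Choosing times for activities whose order is given is a well-studied
scheduling problem, surveyed by Vidal et al.~\cite{VCGP15}. Passing to
cumulative idle time, shifting a block of activities with no idle time
between them (see, e.g.,~\cite{GTW88}), and dynamic programming are all
standard there. Sec.~\ref{sec:otp} applies these tools and shows that they
give exactly the critical times of~\cite{BS24}.

\section{Notation \& Problem Definitions}
\label{sec:definitions}
We use the model of~\cite{BS24}. A \emph{task-assistance graph} $G=(V,E)$,
directed or undirected, has a length $\ell(e)\ge 0$ on each edge and a finite
set $\I(v)$ of closed subintervals of $[0,1]$ at each vertex. These are the
times at which assistance is possible from $v$. Input numbers are rationals
written in binary. The robot $\assistR$ traverses edges at unit speed and may
wait at vertices. We call it \emph{near} $v$ when it is at $v$ or on $v$'s
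half of an incident edge, and it then assists during the intervals of $v$.

The model optionally restricts the times at which a vertex may be occupied to
so-called \emph{valid intervals}. The default in~\cite{BS24} is to impose no
such restriction, and we keep this default throughout.

A \emph{path} $\pi=\langle v_0,\dots,v_k\rangle$ may repeat vertices. We write
$\ell(\pi)$ for its length and, for $0\le i<k$, we write $m_i$ for the
distance along $\pi$ from $v_0$ to the midpoint of the edge $(v_i,v_{i+1})$.
A motion along $\pi$ is described by the times at which it passes these
midpoints.

\begin{definition}[Timing profile]
\label{def:timing}
Put $t_{-1}=m_{-1}=0$, $t_k=1$ and $m_k=\ell(\pi)$. A sequence
$\T=\langle t_0,\dots,t_{k-1}\rangle$ is a \emph{timing profile} of $\pi$ if
$t_i-t_{i-1}\ge m_i-m_{i-1}$ for all $0\le i\le k$.
\end{definition}
The robot is near $v_i$ during $[t_{i-1},t_i]$, and the slack in the $i$th
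inequality is the time it waits at $v_i$. A timing profile exists iff
$\ell(\pi)\le 1$.

\begin{definition}[Reward]
Let $\R(v,t,t')=\sum_{I\in\I(v)}|I\cap[t,t']|$. The \emph{reward} of $\pi$
and $\T$ is $\R(\pi,\T)=\sum_{i=0}^{k}\R(v_i,t_{i-1},t_i)$.
\end{definition}

\begin{problem}[Optimal Timing Profile, OTP]
\label{prob:otp}
Given a path $\pi$ with $\ell(\pi)\le1$, find a timing profile $\T$ that
maximizes $\R(\pi,\T)$.
\end{problem}

\begin{problem}[Optimal Path and Timing Profile, OPTP]
\label{prob:optp}
Given $G$ and a start vertex, find a path $\pi$ from that vertex and a timing
profile $\T$ that together maximize $\R(\pi,\T)$.
\end{problem}

\section{Solving the OTP Problem (Prob.~\ref{prob:otp})}
\label{sec:otp}
Fix a path $\pi$ with $k\ge1$ edges (for $k=0$ there is nothing to choose),
and let $W=1-\ell(\pi)\ge 0$. We replace $t_i$ by $w_i=t_i-m_i$, the total
time waited before the $i$th midpoint. Def.~\ref{def:timing} becomes
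\begin{equation}
\label{eq:chain}
0\le w_0\le w_1\le\dots\le w_{k-1}\le W .
\end{equation}
Writing $\R(v_i,t_{i-1},t_i)=\R(v_i,0,t_i)-\R(v_i,0,t_{i-1})$ and collecting
the terms that involve each $t_i$ gives
\begin{equation}
\label{eq:sum}
\R(\pi,\T)=\R(v_k,0,1)+\sum_{i=0}^{k-1}f_i(w_i),
\end{equation}
where $f_i(w)=\R(v_i,0,m_i+w)-\R(v_{i+1},0,m_i+w)$.

\subsection{Critical Times}
Each $f_i$ is continuous and piecewise linear. Its slope can decrease only
where $m_i+w$ is the end of an interval of $v_i$ or the start of an interval
of $v_{i+1}$. We collect these points.

\begin{definition}[Critical times]
\label{def:ct}
The \emph{critical times} of $v_i$ are $\ct_i=\{m_i+c\mid c\in C\}$, where
$C$ consists of $0$, $W$ and, for every $0\le j<k$, the numbers
\[
\beta-m_j\ \text{ for }[\alpha,\beta]\in\I(v_j)
\qquad\text{and}\qquad
\alpha-m_j\ \text{ for }[\alpha,\beta]\in\I(v_{j+1}).
\]
\end{definition}
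Thus every $f_i$ is convex on every subinterval of $[0,W]$ that avoids $C$.
The sets $\ct_i$ are the vertex-critical times of~\cite{BS24};
Appendix~\ref{app:ct} translates between the two notations.

\begin{theorem}
\label{thm:otp}
Every path $\pi=\langle v_0,\dots,v_k\rangle$ with $\ell(\pi)\le1$ and no
valid-interval restrictions has an optimal timing profile with
$t_i\in\ct_i$ for all $0\le i<k$.
\end{theorem}

\begin{proof}
By compactness, we can choose among the maximizers of~\eqref{eq:sum} subject
to~\eqref{eq:chain} one with the largest $\sum_i w_i$. Suppose that one of its
coordinates has a value $c\notin C$, and let $B=\{i\mid w_i=c\}$. Take
$\varepsilon>0$ so that $J=[c-\varepsilon,c+\varepsilon]$ contains no point
of $C$ and no $w_i$ with $i\notin B$. Since $0,W\in C$, moving all coordinates
in $B$ to a common point of $J$ preserves~\eqref{eq:chain}. The function
$g=\sum_{i\in B}f_i$ is convex on $J$, so
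\[
g(c+\varepsilon)-g(c)\ \ge\ g(c)-g(c-\varepsilon)\ \ge\ 0,
\]
where the last step uses optimality. Moving these coordinates to
$c+\varepsilon$ therefore gives a maximizer with a larger sum, a
contradiction. \qed
\end{proof}

\subsection{Algorithm}

\begin{corollary}
\label{cor:otp}
In the setting of Thm.~\ref{thm:otp}, let $N\ge2$ be an upper bound on
$\sum_{i=0}^k|\I(v_i)|$. Then OTP can be solved with
$\mathcal{O}(kN+N\log N)$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
Sort $C\cap[0,W]$ as $c_1<\dots<c_q$, where $q\le 2N+2$. Let $D(i,j)$ be the
maximum of $f_0(w_0)+\dots+f_i(w_i)$ over nondecreasing sequences in
$\{c_1,\dots,c_j\}$. Either $w_i<c_j$ or $w_i=c_j$, so for $i\ge0$ and $j\ge1$,
\[
D(i,j)=\max\{D(i,j-1),\ D(i-1,j)+f_i(c_j)\},
\]
with $D(-1,j)=0$ and $D(i,0)=-\infty$. By Thm.~\ref{thm:otp}, tracing back
from $D(k-1,q)$ gives an optimal profile. Sorting the breakpoints of all the
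$f_i$ takes $\mathcal{O}(N\log N)$ operations. For each $i$, one sweep then
computes all values $f_i(c_j)$ and $D(i,j)$ in $\mathcal{O}(N)$
operations. \qed
\end{proof}
For comparison, the bound given in~\cite{BS24} is $\mathcal{O}(kN^2)$.

\section{Hardness of the OPTP Problem (Prob.~\ref{prob:optp})}
\label{sec:hardness}
When the path is also to be chosen, the robot can give up assistance now in
order to arrive somewhere sooner. This trade-off alone makes the problem hard.

\begin{theorem}
\label{thm:hardness}
OPTP is \NP-hard, both on directed acyclic graphs and on undirected graphs.
This holds even with no valid-interval restrictions, with positive edge
lengths, and with at most one interval per vertex, equal to $[0,\frac12]$ or
$[\frac12,1]$.
\end{theorem}

\begin{proof}
We reduce from subset sum, which is \NP-complete~\cite[SP13]{GJ79}: given
positive integers $x_1,\dots,x_n$ and $K$, decide whether
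$\sum_{i\in S}x_i=K$ for some $S\subseteq\{1,\dots,n\}$. We may assume
$K\le\sum_i x_i$. Put $T=4\sum_i x_i$ and let time range over $[0,2T]$.
Dividing all times and lengths by $2T$ restores the normalization.

The graph (Fig.~\ref{fig:reduction}) has vertices $a_0,\dots,a_n$ with the
interval $[0,T]$, vertices $b_1,\dots,b_n$ with no interval, and a vertex $z$
with the interval $[T,2T]$. The robot starts at $a_0$. There are two routes
from $a_{i-1}$ to $a_i$: an edge of length $4x_i$, and a \emph{shortcut}
$\langle a_{i-1},b_i,a_i\rangle$ made of two edges of length $x_i$. A final
edge of length $4K$ leads from $a_n$ to $z$. The edges may be directed as
described or left undirected. The construction takes polynomial time.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  v/.style={circle,draw,inner sep=0pt,minimum size=7.5mm,font=\scriptsize},
  d/.style={v,fill=black!20},
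  l/.style={font=\scriptsize}]
\node[v] (a0) at (0,0) {$a_0$};
\node[v] (a1) at (2.2,0) {$a_1$};
\node[v] (a2) at (4.4,0) {$a_2$};
\node at (5.2,0) {$\cdots$};
\node[v] (am) at (6,0) {$a_{n-1}$};
\node[v] (an) at (8.2,0) {$a_n$};
\node[v,double] (z) at (10.6,0) {$z$};
\node[d] (b1) at (1.1,1.3) {$b_1$};
\node[d] (b2) at (3.3,1.3) {$b_2$};
\node[d] (bn) at (7.1,1.3) {$b_n$};
\draw[->] (a0) -- node[l,below]{$4x_1$} (a1);
\draw[->] (a1) -- node[l,below]{$4x_2$} (a2);
\draw[->] (am) -- node[l,below]{$4x_n$} (an);
\draw[->] (an) -- node[l,below]{$4K$} (z);
\draw[->] (a0) -- node[l,left]{$x_1$} (b1);
\draw[->] (b1) -- node[l,right]{$x_1$} (a1);
\draw[->] (a1) -- node[l,left]{$x_2$} (b2);
\draw[->] (b2) -- node[l,right]{$x_2$} (a2);
\draw[->] (am) -- node[l,left]{$x_n$} (bn);
\draw[->] (bn) -- node[l,right]{$x_n$} (an);
\end{tikzpicture}
\caption{The chain of triangles, with edge lengths (not to scale). Assistance
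is possible near each $a_i$ during $[0,T]$, near $z$ during $[T,2T]$, and
never near a shaded vertex.}
\label{fig:reduction}
\end{figure}

The \emph{loss} of a motion is the total time without assistance, that is,
$2T$ minus the reward. We claim that a loss of at most $K$ is achievable iff
some subset sums to $K$.

Suppose that $\sum_{i\in S}x_i=K$. Go to $z$ without waiting, taking exactly
the shortcuts in $S$, and stay there. Shortcut $i$ saves $2x_i$ time, so the
robot reaches $a_n$ at time $T-2K$, the midpoint of the final edge at time
$T$, and $z$ at time $T+2K\le 2T$. It fails to assist only while it is near
some $b_i$ with $i\in S$, which lasts $x_i$. The loss is $K$.

Conversely, take any motion with loss at most $K$. It visits $z$, since
otherwise it loses all of $[T,2T]$, and $T>K$. Let $\tau$ be the first time it
passes the midpoint of the final edge. Let $S$ be the set of indices $i$ for
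which $b_i$ is visited before $\tau$, and put $s=\sum_{i\in S}x_i$. Entering
and leaving $b_i$ loses at least $x_i$, so these visits lose at least $s$. In
particular, $s\le K$.

Before time $\tau$ the robot crosses every triangle and half of the final
edge. Crossing triangle $i$ takes at least $2x_i$ if $i\in S$ and at least
$4x_i$ otherwise, so
\[
\tau\ \ge\ (T-2s)+2K\ =\ T+2(K-s).
\]
Hence the last $2(K-s)$ time units before $\tau$ come after time $T$. They are
spent near $a_n$, whose half of the final edge has length $2K$, so they are
lost as well. Altogether $s+2(K-s)\le K$, which means $s\ge K$. Thus
$s=K$. \qed
\end{proof}

\noindent
\textbf{Note.} Two distinct intervals are the fewest possible unless
$\textsf{P}=\NP$. Suppose that there are no valid-interval restrictions and
that every vertex carries either one common interval or none. If the start
vertex carries it, staying there is optimal. Otherwise it is optimal to get
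near such a vertex as early as possible, along an edge that can be completed
by time~$1$, and then remain at that vertex. One shortest-path computation
finds this motion, or shows that no reward is obtainable.

\section{Future Work}
\label{sec:future}
Like the original reduction, ours uses numbers written in binary. It
therefore proves weak \NP-hardness and does not rule out good approximation
algorithms. We have also not revisited the upper bounds and the
branch-and-bound algorithm of~\cite{BS24}. That algorithm solves OTP many
times, and it would be worth measuring whether the recurrence in
Cor.~\ref{cor:otp} speeds it up in practice.

\appendix
\section{Critical Times---Agreement with the Original Definition}
\label{app:ct}
We check that Thm.~\ref{thm:otp} refers to the same sets as Theorem~1
of~\cite{BS24}. Our $m_i$ is their $\ell^+(v_i)$, and $m_{i-1}$ is their
$\ell^-(v_i)$. For each pair $0\le p<r\le k$, their Definition~4 lists the
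times
\[
\beta\ \text{ for }[\alpha,\beta]\in\I(v_p)
\qquad\text{and}\qquad
\alpha-(m_{r-1}-m_p)\ \text{ for }[\alpha,\beta]\in\I(v_r).
\]
Their Definition~5 transfers these to $v_i$ by adding $m_i-m_p$. The results
are $m_i+(\beta-m_p)$ and $m_i+(\alpha-m_{r-1})$, where $p$ and $r-1$ each
range over $0,\dots,k-1$. They also add two intervals of length zero, one to
$v_0$ at time $m_0$ and one to $v_k$ at time
$1-(\ell(\pi)-m_{k-1})=m_{k-1}+W$. These contribute $m_i$ and $m_i+W$.
Together, these times form exactly the set $\ct_i$ of Def.~\ref{def:ct}.

\end{document}
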